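\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\title{Byzantine Kemeny Voting: The Optimal Ratio in Polynomial Time\\ for a Constant Fraction of Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine preferential voting, $n$ nodes, up to $t<n/3$ of which are faulty, have to agree on a ranking of $m$ candidates. Melnyk, Wang and Wattenhofer showed that, for even $n$, no deterministic protocol approximates the Kemeny median of the correct nodes better than $k/(k-2)$, where $k=n/t$. The known way to reach this ratio is to compute exact Kemeny medians, which is NP-hard. We ask whether optimality is inherently intractable, and show that it is not when $k$ is bounded. We give a deterministic synchronous protocol with ratio $k/(k-2)$, with no additional error term, that runs in time $2^{\poly(k)}\poly(n,m)$. Under the Exponential Time Hypothesis, the first factor cannot be reduced to $2^{o(\sqrt k)}$. Our main tool finds in polynomial time, for any fixed $\eps>0$, a ranking which becomes an exact Kemeny median when $\lceil\eps n\rceil$ ballots are added. This suggests a validity condition for rankings: adding few ballots to those of the correct nodes should turn the decision into a Kemeny median. For every fixed integer $k\ge4$, deterministic protocols cannot guarantee fewer than $t$ ballots if $n$ is even, guaranteeing $t$ is NP-hard, and $t+\lceil\eps n\rceil$ is possible in polynomial time.
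\end{abstract}

\section{Introduction}

A group that wants to merge its members' rankings into a single one can use the Kemeny rule \cite{Kemeny}, which picks the ranking with the fewest pairwise disagreements with the ballots. The main objection to this rule is that its result is NP-hard to compute \cite{BTT}. Voters with limited time have to accept an approximation.

Voters who do not trust each other have to accept an approximation for a different reason. Melnyk, Wang and Wattenhofer \cite{MWW} showed that $t$ Byzantine nodes among $n$ can force every deterministic protocol to lose a factor of $k/(k-2)$, where $k=n/t$ and $n$ is even. This factor can be matched if the nodes compute exact Kemeny medians. With an approximation scheme \cite{KMS} instead, the guarantee becomes $k/(k-2)+\eps$.

In this paper we ask whether both losses have to be paid. \emph{Is an optimal Byzantine protocol for the Kemeny rule necessarily intractable?} One may expect so, since the Byzantine nodes can use up the whole factor and leave no room for any further error. We show that the computational loss nevertheless disappears completely once the protocol has to tolerate a constant fraction of faults. For example, the Kemeny median of four voters is NP-hard to compute, but if one of the four may be Byzantine, the best possible ratio can be reached in polynomial time.

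In Section \ref{sec:background} we propose a validity condition which counts the ballots needed to turn the decision into an exact Kemeny median. Section \ref{sec:certified} shows that a local search satisfies it almost optimally in polynomial time. The error of this search against any other ranking is proportional to the distance to that ranking, rather than to the cost of the whole election. In the main part (Section \ref{sec:optimal}) we use this property to reach the ratio $k/(k-2)$ in time $2^{\poly(k)}\poly(n,m)$, and we give conditional lower bounds on the running time for both tasks.

\section{Background and Motivation}\label{sec:background}

There are $n$ nodes in a complete synchronous network, each holding a ranking of $m\ge2$ candidates. At most $t$ nodes are Byzantine, where $1\le t<n/3$, and $k=n/t$. All correct nodes must decide on the same ranking. Protocols are deterministic unless stated otherwise, and their \emph{running time} is the number of computation steps of a correct node.

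A \emph{tournament} orients every pair of candidates, so a ranking is a transitive tournament. Kendall's distance $\tau(r,y)$ is the number of pairs on which $r$ and $y$ differ, and it is a metric on all tournaments. A \emph{profile} $\cP$ is a list of rankings, or of tournaments where we say so, and $\tau(r,\cP)=\sum_{p\in\cP}\tau(r,p)$ is the \emph{cost} of $r$. We write $\cP+\cQ$ for concatenation and $j\cdot\cP$ for $j$ copies. A \emph{Kemeny median} is a ranking of minimum cost. A protocol has \emph{ratio} $\alpha$ if in every execution its decision $r$ satisfies $\tau(r,\cP)\le\alpha\,\tau(y,\cP)$ for all rankings $y$, where $\cP$ is the profile of the correct nodes.

\begin{theorem}[Melnyk, Wang and Wattenhofer \cite{MWW}]\label{thm:MWW}
For even $n$, no protocol has a ratio below $\frac{k}{k-2}=\frac{n}{n-2t}$.
\end{theorem}

We recall the argument. Half of the nodes hold $c_1\succ c_2\succ c_3\succ\dots\succ c_m$, the other half hold the same ranking with $c_1$ and $c_2$ exchanged, and everybody follows the protocol. Say the decision has $c_1\succ c_2$. The same execution occurs if $t$ nodes of the first half are Byzantine and behave correctly. The decision then costs at least $n/2$, while the optimum is $n/2-t$.

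A ratio says little about any particular part of the decision. Suppose that all voters put $c_1\succ c_2$ on top, and are evenly split between two opposite orders of the other candidates. Letting $c_2$ win then costs only a factor $1+O(1/m^2)$. The following notion excludes such results.

\begin{definition}[Certified ranking]
A ranking $r$ is \emph{$s$-certified} for a profile $\cP$, where $s\ge0$, if
\[\tau(r,\cP)\le\tau(y,\cP)+s\cdot\tau(r,y)\qquad\text{for all rankings }y.\]
\end{definition}

\begin{lemma}\label{lem:basic}
Let $r$ be a ranking and $\cP$ a profile.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For integer $s$, the ranking $r$ is $s$-certified for $\cP$ if and only if one can add at most $s$ rankings to $\cP$ so that $r$ becomes a Kemeny median.
\item If $r$ is $s$-certified for $\cP+\cQ$, then it is $(s+|\cQ|)$-certified for $\cP$.
\item If $r$ is $s$-certified for $\cP$ and $s<|\cP|$, then its cost is at most $\frac{|\cP|+s}{|\cP|-s}$ times the optimum.
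\end{enumerate}
\end{lemma}
\begin{proof}
The triangle inequality gives $\tau(y,\cQ)-\tau(r,\cQ)\le|\cQ|\,\tau(r,y)$. This proves (b), and also the ``if'' part of (a), since Kemeny medians are $0$-certified. For the converse, add $s$ copies of $r$. For (c), insert $|\cP|\,\tau(r,y)\le\tau(r,\cP)+\tau(y,\cP)$ into the definition.
\end{proof}

Part (a) leads to a validity condition:

\begin{description}
\item[$s$-Kemeny-Validity] The decision is a Kemeny median of the rankings of the correct nodes together with at most $s$ further rankings.
\end{description}

By Lemma \ref{lem:basic}(c) with $|\cP|=n-t$, the execution above rules out $s<t$ for even $n$. The value $s=t$ can be reached with \emph{interactive consistency} \cite{PSL}. Every node sends its ranking to all others, the nodes agree on every bit of what each node has sent, and malformed strings are replaced by a default ranking. This takes $O(t)$ rounds and polynomial time and communication \cite{GM}. Afterwards all correct nodes hold the same \emph{view} $\cV$, a profile of $n$ rankings which contains those of the correct nodes. An exact Kemeny median of $\cV$ satisfies $t$-Kemeny-Validity and has ratio $k/(k-2)$ by Lemma \ref{lem:basic}.

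For the ratio, it does not suffice to take an arbitrary good approximation of this median. With two candidates and a view split $n/2+1$ to $n/2-1$, the minority order is $2$-certified for $\cV$, yet its ratio can be $\frac{n+2}{n-2t-2}>\frac{k}{k-2}$. An optimal protocol thus has to get some arbitrarily close decisions exactly right. We will show that it can find all of these without solving the Kemeny problem.

\section{Related Work}

Byzantine agreement on rankings was introduced in \cite{MWW}, together with the bound $k/(k-2)$. That paper mentions the solution by interactive consistency and proposes a second one, and both compute exact Kemeny medians. It also defines \emph{Pareto-Validity}: a pair ordered in the same way by all correct nodes keeps this order in the decision. Wood, Mendes and Pulaj \cite{WMP} show that this condition cannot be met if $n\le mt$. Theorem 3 in the arXiv version of \cite{MWW} therefore needs a restriction on $m$, as the lemma behind it only excludes cycles of length three. We do not use that theorem. Kemeny-Validity is an analogue for rankings of median validity on the line \cite{SW}.

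Computing a Kemeny median is NP-hard \cite{BTT}, even for four voters \cite{DKNS,BBD} and, by recent results, for three \cite{Peters,Madarasi}. Recognizing one is hard as well \cite{FH}. Ailon, Charikar and Newman \cite{ACN} obtained small constant ratios by taking the better of a computed ranking and an input ranking, and we also compare against the input rankings. The closest algorithmic work is the approximation scheme of Kenyon-Mathieu and Schudy \cite{KMS}. It combines moves of single candidates with additive approximations \cite{AFK,FK} on blocks obtained by random splitting. Section \ref{sec:certified} uses the same two operations, a local form of their square-root bound on the number of candidates that pass a position (see \cite[Lemma 6]{KS}), and a randomly shifted dissection as in \cite{Arora}. The guarantee we derive is stronger: a certified ranking is a good approximation by Lemma \ref{lem:basic}(c), while the example in Section \ref{sec:background} shows that the converse fails.

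Algorithms that return an exact optimum of a slightly perturbed instance were called \emph{certified} by Makarychev and Makarychev \cite{MM}, building on Bilu and Linial \cite{BL}. Our definition is an additive version of theirs. We are not aware of an earlier certified algorithm with arbitrarily small perturbation for the Kemeny rule.

The robustness of exact medians against corrupted data is quantified in \cite{BGT,GCIC}. Efficient robust aggregation is known when the correct votes follow a statistical model \cite{LM,DRA}, and gossip protocols for rank aggregation are studied in \cite{LVCC}. We make no assumption on the correct rankings.

\section{A Deterministic Algorithm for Kemeny-Validity}\label{sec:certified}

In this section $\cV$ is a profile of $N$ tournaments. We allow tournaments because Section \ref{sec:optimal} needs them. Let $\mu(a,b)\in[-N,N]$ be the number of members of $\cV$ with $a\succ b$ minus the number with $b\succ a$. Given a current ranking $r$, the \emph{gain} of a ranking $y$ is
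\[G(y)=\tau(r,\cV)-\tau(y,\cV).\]
A \emph{single move} removes one candidate from $r$ and reinserts it anywhere. A \emph{block} is a set of candidates that are consecutive in $r$, and a \emph{rearrangement} of the block changes only their order among each other. Rearrangements can be optimized up to an additive error. This is known in essence \cite{AFK,FK}, and Appendix \ref{app:dense} proves the deterministic form that we need.

\begin{lemma}\label{lem:dense}
Given $\delta\in(0,1]$ and a block of size $L$, one can deterministically find, in time $2^{\poly(1/\delta)}\poly(N,m)$, a rearrangement of the block whose gain is within $\delta NL^2$ of the maximum.
\end{lemma}

Algorithm \ref{alg:certify} applies both operations for as long as they help.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $\kappa:=20/\eps$ and $\delta:=\kappa^{-5}$
\Loop
\State list all single moves of $r$ and, for every block, the rearrangement from Lemma \ref{lem:dense}
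\State \textbf{if} a listed ranking has positive gain \textbf{then} replace $r$ by the first such ranking
\State \textbf{else return} $r$
\EndLoop
\end{algorithmic}
\caption{$\textsc{Certify}(\cV,r,\eps)$, for a start ranking $r$ and $0<\eps\le1$}
\label{alg:certify}
\end{algorithm}

Let $r$ be the returned ranking and $y$ any other ranking. We have to bound $G(y)$ in terms of $\tau(r,y)$. The difficulty is that $y$ may change $r$ at many places and on many scales at once. We will split this change into single moves and rearrangements which hardly interact.

Name the candidates $1,\dots,m$ by their positions in $r$. Let $\pi(a)$ be the position of $a$ in $y$, and put $D_a=|\pi(a)-a|$. Candidate $a$ belongs to at least $D_a$ pairs on which $r$ and $y$ differ. This gives the well-known bound \cite{DG}
\begin{equation}\label{eq:DG}
D:=\sum_aD_a\le2\,\tau(r,y).
\end{equation}
Call $a$ \emph{moved} if $D_a>0$. A moved candidate has the \emph{target} $z_a=\pi(a)+\frac12$ and the \emph{segment} $\sigma_a$, the open real interval between $a$ and $z_a$. The endpoints of all segments are distinct multiples of $\frac12$. Two moved candidates $a,b$ \emph{cross} if exactly one endpoint of $\sigma_a$ lies in $\sigma_b$. This relation is symmetric. As $\sigma_a$ has length at most $D_a+\frac12$, it contains at most $2D_a$ multiples of $\frac12$, and so
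\begin{equation}\label{eq:trivial}
a\text{ crosses at most }2D_a\text{ candidates.}
\end{equation}

For a set $S$ of moved candidates, let $r_S$ be the ranking obtained by placing every $a\in S$ at $z_a$ and every other candidate $a$ at $a$, and reading from left to right. If $S$ contains all moved candidates, then $r_S=y$.

\begin{lemma}\label{lem:split}
Partition the moved candidates into groups, and let $\chi$ be the number of crossing pairs whose members lie in different groups. Then
\[G(y)\le\sum_{\text{groups }S}G(r_S)+N\chi.\]
\end{lemma}
\begin{proof}
Let $[\cdot]$ be $1$ for a true and $0$ for a false statement. If $a$ and $b$ are placed at $u_a$ and $u_b$, their pair contributes $\mu(a,b)([u_a<u_b]-[a<b])$ to the gain. Hence it contributes equally to $G(y)$ and to $\sum_SG(r_S)$, unless $a$ and $b$ are both moved and lie in different groups. In that case the difference is
\[\mu(a,b)\big(\varphi(z_a)-\varphi(a)\big),\qquad\text{where }\varphi(u)=[u<z_b]-[u<b].\]
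The function $\varphi$ is constantly $1$ or constantly $-1$ on $\sigma_b$, and it vanishes outside the closure of $\sigma_b$. So the difference is zero if $a$ and $b$ do not cross, and at most $N$ if they do.
\end{proof}

\begin{lemma}\label{lem:groups}
For every $\kappa\ge1$, the moved candidates can be partitioned into singletons and further groups $S_1,\dots,S_g$ such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item each $r_{S_i}$ is a rearrangement of a block $J_i$, where $\sum_i|J_i|^2\le\kappa^4D$, and
\item $\chi\le9D/\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Cells.} Let $R\ge m$ be a power of two and $\omega\in\{0,\dots,R-1\}$. The integer interval $\{1-\omega,\dots,2R-\omega\}$ contains all positions. Call it, and all intervals obtained from it by repeated halving, \emph{cells}. Any two cells are nested or disjoint. For moved $a$, let $K_a$ be the smallest cell containing $a$ and $\pi(a)$. Call $a$ \emph{unlucky} if $|K_a|>\kappa D_a$.

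Suppose that $\omega$ is uniformly random, and let $L$ be a power of two. If $L\le R$, each of the $D_a$ gaps between $a$ and $\pi(a)$ separates two cells of size $L$ with probability $1/L$. Thus $\Pr[|K_a|>L]\le D_a/L$, which trivially holds for $L\ge2R$ as well. Taking the largest $L\le\kappa D_a$ shows that $a$ is unlucky with probability at most $2/\kappa$. We can therefore fix $\omega$ such that
\begin{equation}\label{eq:unlucky}
\sum_{a\text{ unlucky}}D_a\le2D/\kappa.
\end{equation}

\emph{Groups.} The \emph{mass} of a cell $K$ is the sum of $D_a$ over all moved $a$ with $K_a\subseteq K$. The cell is \emph{heavy} if its mass is at least $|K|^2/\kappa^4$. For every inclusion-maximal heavy cell $K$, form the group $S=\{a:K_a\subseteq K\}$. The remaining moved candidates are called \emph{loose}, and they form the singletons. The ranking $r_S$ rearranges the block $K\cap\{1,\dots,m\}$. Maximal heavy cells are disjoint, so their masses sum to at most $D$. This proves (i).

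\emph{Crossings.} Let $a$ and $b$ cross and lie in different groups. We have $\sigma_a\subseteq[\min K_a,\max K_a+\frac12]$, and likewise for $b$. Since the segments intersect, the cells cannot be disjoint. Name the candidates so that $K_b\subseteq K_a$, and charge the pair to $a$. Then $a$ is loose, as otherwise $b$ would belong to the group of $a$. In particular, $K_a$ is not heavy.

By \eqref{eq:trivial} and \eqref{eq:unlucky}, at most $4D/\kappa$ pairs are charged to unlucky candidates. Now let $a$ be loose and not unlucky, and let $u$ be one of the two endpoints of $\sigma_a$. Let $\nu$ be the number of moved $b$ with $K_b\subseteq K_a$ and $u\in\sigma_b$. Each of them satisfies $|b-u|\le D_b$. For every integer $\ell\ge1$, at most $2\ell+1\le3\ell$ of them therefore have $D_b\le\ell$. So the $j$-th smallest of their values $D_b$ is at least $j/3$, and
\[\frac{\nu^2}{6}\le\text{mass}(K_a)<\frac{|K_a|^2}{\kappa^4}\le\frac{D_a^2}{\kappa^2}.\]
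Every pair charged to $a$ is counted at one of the two endpoints, so $a$ is charged at most $2\sqrt6\,D_a/\kappa\le5D_a/\kappa$ times. Summing over $a$ gives (ii).
\end{proof}

The three lemmas combine to the result of this section.

\begin{theorem}\label{thm:certify}
For a profile $\cV$ of $N$ tournaments and $0<\eps\le1$, Algorithm \ref{alg:certify} returns an $\eps N$-certified ranking in time $2^{\poly(1/\eps)}\poly(N,m)$. Consequently, for every integer $1\le s\le n$, there is a protocol with $(t+s)$-Kemeny-Validity and running time $2^{\poly(n/s)}\poly(n,m)$.
\end{theorem}
\begin{proof}
The cost is an integer between $0$ and $N\binom m2$ which decreases in every iteration but the last. This bounds the running time. At the end, no single move has positive gain, and by Lemma \ref{lem:dense} no rearrangement of a block $J$ has gain above $\delta N|J|^2$. Lemmas \ref{lem:split} and \ref{lem:groups} and inequality \eqref{eq:DG} give, for every $y$,
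\[G(y)\le\delta N\kappa^4D+\frac{9ND}{\kappa}=\frac{10ND}{\kappa}\le\eps N\,\tau(r,y).\]
For the protocol, all nodes run the algorithm on the common view, with $\eps=s/n$ and a fixed start ranking. Validity follows from Lemma \ref{lem:basic}(a) and (b).
\end{proof}

\section{The Optimal Ratio without Exact Medians}\label{sec:optimal}

Theorem \ref{thm:certify} and Lemma \ref{lem:basic}(c) only give the ratio $\frac{n+s}{n-2t-s}$. In Section \ref{sec:setting} we isolate a property of the decision which removes $s$ from this ratio. Section \ref{sec:lower} shows that $s$ cannot be removed from the validity condition unless $\mathrm P=\mathrm{NP}$. In Section \ref{sec:algorithm} we compute a ranking with the required property.

\subsection{Byzantine Setting}\label{sec:setting}

Let $\cV$ be a view of $N$ rankings. In the synchronous model $N=n$, but we keep $N$ general so that the results also apply without synchrony. Fix a ranking $r$. For a pair $e$ of candidates, let $X_e$ be the set of members of $\cV$ that order $e$ differently from $r$, and let $x_e=|X_e|$. Equal rankings of different nodes count as different members. If $y$ differs from $r$ on the set of pairs $\Delta$, then
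\begin{equation}\label{eq:gain}
G(y)=\sum_{e\in\Delta}(2x_e-N).
\end{equation}
For a partition $\cV=\cH+\cB$, put $h_e=|X_e\cap\cH|$ and $b_e=|X_e\cap\cB|$, and define the \emph{slack}
\[Z(y,\cB)=\sum_{e\in\Delta}b_e+\sum_{e\notin\Delta}h_e.\]
Think of $\cB$ as the Byzantine rankings and of $y$ as the true median. The first sum counts the Byzantine votes that support $y$ against $r$. The second is the cost which $r$ and $y$ have in common. Both work in favor of the protocol, and both are zero in the execution of Theorem \ref{thm:MWW} if $r$ is one of the two input rankings.

\begin{definition}[Safe ranking]
A ranking $r$ is \emph{$\eps$-safe} for $\cV$ if $G(y)\le\eps Z(y,\cB)$ for every ranking $y$ and every partition $\cV=\cH+\cB$.
\end{definition}

\begin{lemma}\label{lem:ratio}
Let $r$ be $\eps$-safe for $\cV=\cH+\cB$, where $0<\eps\le1$ and $f=|\cB|<N/2$. Let $\cP$ be a profile that contains $\cH$. If
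\[\theta\ge\frac{|\cP|}{N-2f}\qquad\text{and}\qquad\eps\theta\le2(\theta-1),\]
then $\tau(r,\cP)\le(2\theta-1)\,\tau(y,\cP)$ for all rankings $y$.
\end{lemma}
\begin{proof}
Put $d=|\Delta|$ and
\[A=\sum_{e\in\Delta}(N-f-h_e),\qquad C=\sum_{e\notin\Delta}h_e,\qquad\beta=\sum_{e\in\Delta}b_e.\]
Then $\tau(y,\cH)=A+C$ and $\tau(r,\cH)-\tau(y,\cH)=(N-f)d-2A$. By \eqref{eq:gain}, safety reads $(N-2f)d-2A+2\beta\le\eps(\beta+C)$, which implies
\[(N-2f)\,d\le2A+\eps C.\]
Each member of $\cP$ outside $\cH$ adds at most $d$ to the difference of the costs. Hence
\[\tau(r,\cP)-\tau(y,\cP)\le|\cP|\,d-2A\le2(\theta-1)A+\eps\theta C\le2(\theta-1)(A+C)\le2(\theta-1)\,\tau(y,\cP).\qedhere\]
\end{proof}

\subsection{Lower Bounds on the Running Time}\label{sec:lower}

Finding a Kemeny median of four rankings is NP-hard, and under the Exponential Time Hypothesis (ETH) it cannot be done in time $2^{o(m)}$. Appendix \ref{app:four} recalls why. We first show that the ratio $k/(k-2)$ is hard to reach if the fraction of faults is very small.

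\begin{theorem}\label{thm:lowerRatio}
Consider a protocol with ratio $k/(k-2)$ for all $m$ and all $1\le t<n/3$. It does not run in time $\poly(n,m)$ unless $\mathrm P=\mathrm{NP}$, and it does not run in time $2^{o(\sqrt k)}\poly(n,m)$ unless ETH fails.
\end{theorem}
\begin{proof}
Given a profile $\cQ$ of four rankings, simulate a fault-free execution on $m^2\cdot\cQ$ with $t=1$, so that $n=k=4m^2$. The costs of a ranking and its reverse for $\cQ$ sum to $4\binom m2$, so the optimum is at most $m(m-1)$. The cost of the decision for $\cQ$ exceeds the optimum by at most $\frac{2}{k-2}\,m(m-1)<1$. The decision is thus a Kemeny median of $\cQ$.
\end{proof}

Optimal validity, in contrast, stays hard for a constant fraction of faults.

\begin{theorem}\label{thm:lowerValidity}
Fix an integer $k\ge4$ and $\gamma\in(0,1)$, and consider protocols for all $m$ and $t$ with $n=kt$.
\begin{enumerate}[label=(\alph*),noitemsep]
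\item Unless $\mathrm P=\mathrm{NP}$, no protocol with running time $\poly(n,m)$ satisfies $t$-Kemeny-Validity, or even $(t+\lfloor n^{1-\gamma}\rfloor)$-Kemeny-Validity.
\item Unless ETH fails, no protocol satisfies $(t+s)$-Kemeny-Validity in time $2^{o(\sqrt{n/s})}\poly(n,m)$ for all $s\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cQ$ consist of four rankings, let $r_0$ be any ranking and $\bar r_0$ its reverse. For an integer $s\ge1$, put
\[M=(2s+1)m^2,\qquad\cQ'=M\cdot\cQ+(s+1)\cdot r_0,\qquad t=|\cQ'|.\]
Simulate a fault-free execution of a protocol with $(t+s)$-Kemeny-Validity on the $n=kt$ inputs
\[(k-2)\cdot\cQ'+t\cdot r_0+t\cdot\bar r_0.\]
Either of the last two groups could be Byzantine. The decision $r$ is therefore $(t+s)$-certified both for $(k-2)\cdot\cQ'+t\cdot r_0$ and for $(k-2)\cdot\cQ'+t\cdot\bar r_0$.

Suppose that $r\ne r_0$. The first certificate with $y=r_0$ gives $\tau(r,\cQ')\le\tau(r_0,\cQ')+s\,\tau(r,r_0)$. This means $M\tau(r,\cQ)+\tau(r,r_0)\le M\tau(r_0,\cQ)$, so $r$ is strictly better for $\cQ$ than $r_0$.

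Suppose that $r=r_0$. Every $y$ satisfies $\tau(r_0,\bar r_0)-\tau(y,\bar r_0)=\tau(r_0,y)$, so the second certificate gives $\tau(r_0,\cQ')\le\tau(y,\cQ')+s\,\tau(r_0,y)$. Hence
\[M\big(\tau(r_0,\cQ)-\tau(y,\cQ)\big)\le(2s+1)\,\tau(r_0,y)<M,\]
and $r_0$ is a Kemeny median of $\cQ$.

Repeating with $r$ in place of $r_0$, we find a Kemeny median of $\cQ$ within $2m^2$ simulations. Each has $n\le14ksm^2$ nodes. Taking $s=1$ proves (b). For (a), take $s=(14km^2)^{\lceil1/\gamma\rceil}$. Then $n\le s^{1+\gamma}$ is polynomial in $m$, and $n^{1-\gamma}\le s$.
\end{proof}

\subsection{Algorithm for the Optimal Ratio}\label{sec:algorithm}

To make $r$ safe, we need to find an improvement whenever some ranking $y$ has a gain that is large compared to its slack. This gain may be tiny compared to $N\tau(r,y)$, so Algorithm \ref{alg:certify} may miss it. However, if no input ranking is better than $r$, such a $y$ can almost be read off the ballots. For a set $U$ of members of $\cV$, define the \emph{template} $T_U$ as the tournament obtained from $r$ by reversing all pairs $e$ with
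\[|X_e\cap U|>\tfrac25|U|.\]
We will show that $y$ is close to one of at most $\binom m2+2$ templates. Algorithm \ref{alg:safe} searches near each of them by adding copies of the template to the view.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $\lambda:=\lceil1680/\eps\rceil$, and $r:=$ the first ranking in $\cV$
\Loop
\State $r:=\textsc{Certify}(\cV,r,\eps)$\label{step:certify}
\State compute the sets $X_e$ with respect to $r$, and let $\mathcal U:=\{\emptyset,\cV\}\cup\{X_e:e\text{ is a pair}\}$
\For{$U\in\mathcal U$}
\State $y_U:=\textsc{Certify}\big(\lambda\cdot\cV+N\cdot T_U,\ r,\ 1/(\lambda+1)\big)$
\EndFor
\State let $r'$ minimize $\tau(\cdot,\cV)$ among all $y_U$ and all members of $\cV$, with a fixed rule for ties
\State \textbf{if} $\tau(r',\cV)<\tau(r,\cV)$ \textbf{then} $r:=r'$ \textbf{else return} $r$
\EndLoop
\end{algorithmic}
\caption{$\textsc{Safe}(\cV,\eps)$, for a view of $N$ rankings and $0<\eps\le1$}
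\label{alg:safe}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $1\le s\le t<n/3$ be integers. The protocol in which the nodes agree on a view $\cV$ and decide on $\textsc{Safe}(\cV,s/n)$ takes $O(t)$ rounds and $\poly(n,m)$ bits, and runs in time $2^{\poly(n/s)}\poly(n,m)$. It has ratio $k/(k-2)$ and satisfies $(t+s)$-Kemeny-Validity. If $n>mt$, it also satisfies Pareto-Validity.
\end{theorem}

The choice $s=t$ gives the running time $2^{\poly(k)}\poly(n,m)$. The proof rests on two lemmas. The first says that the search near a template is as accurate as the template itself.

\begin{lemma}\label{lem:near}
For every $U\in\mathcal U$ and every ranking $y$, we have $\tau(y_U,\cV)\le\tau(y,\cV)+\frac{2N}{\lambda}\,\tau(y,T_U)$.
\end{lemma}
\begin{proof}
The profile $\lambda\cdot\cV+N\cdot T_U$ has $(\lambda+1)N$ members, so $y_U$ is $N$-certified for it by Theorem \ref{thm:certify}:
\[\lambda\tau(y_U,\cV)+N\tau(y_U,T_U)\le\lambda\tau(y,\cV)+N\tau(y,T_U)+N\tau(y_U,y).\]
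Now use $\tau(y_U,y)\le\tau(y_U,T_U)+\tau(y,T_U)$ and divide by $\lambda$.
\end{proof}

The second lemma provides a good template. It rests on the observation that, when the slack is small, the view is almost tied on nearly all pairs in $\Delta$.

\begin{lemma}\label{lem:template}
Suppose that no member of $\cV$ has positive gain with respect to $r$. Then for every ranking $y$ with $G(y)\ge0$ and every partition $\cV=\cH+\cB$, some $U\in\mathcal U$ satisfies $\tau(y,T_U)\le840\,Z(y,\cB)/N$.
\end{lemma}
\begin{proof}
Write $Z=Z(y,\cB)$. Summing the gains \eqref{eq:gain} of all members of $\cH$ gives $\sum_eh_e(2x_e-N)\le0$, where $e$ ranges over all pairs. Since $|2x_e-N|\le N$, it follows that
\[\sum_{e\in\Delta}x_e(2x_e-N)\le\sum_{e\in\Delta}b_e(2x_e-N)-\sum_{e\notin\Delta}h_e(2x_e-N)\le NZ.\]
Therefore
\begin{equation}\label{eq:variance}
\sum_{e\in\Delta}(2x_e-N)^2=2\sum_{e\in\Delta}x_e(2x_e-N)-N\,G(y)\le2NZ.
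\end{equation}

Call a pair $e\in\Delta$ \emph{regular} if $|x_e-N/2|\le N/40$ and $b_e\le N/40$. Call a pair $e\notin\Delta$ \emph{regular} if $h_e\le N/40$. By \eqref{eq:variance}, at most $800Z/N$ pairs of $\Delta$ violate the condition on $x_e$. By the definition of $Z$, at most $40Z/N$ pairs violate their condition on $b_e$ or $h_e$. It thus suffices to find $U\in\mathcal U$ such that $T_U$ reverses a regular pair if and only if the pair lies in $\Delta$. There are three cases.

If $\Delta$ contains no regular pair, take $U=\emptyset$. This template reverses nothing.

If $|\cB|\le N/3$, take $U=\cV$. A regular pair in $\Delta$ has $x_e\ge\frac{19}{40}N>\frac25N$. A regular pair outside $\Delta$ has $x_e\le\frac N3+\frac N{40}<\frac25N$.

Otherwise $|\cH|<2N/3$ and there is a regular pair $e_0\in\Delta$. Take $U=X_{e_0}$, so that the threshold $\frac25|U|$ lies between $0.19N$ and $0.21N$. Every regular pair $e\in\Delta$ has $h_e=x_e-b_e\ge\frac9{20}N$, and hence
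\[|X_e\cap U|\ge h_e+h_{e_0}-|\cH|>\tfrac9{10}N-\tfrac23N>0.21N.\]
Every regular pair $e\notin\Delta$ has $|X_e\cap U|\le h_e+b_{e_0}\le0.05N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Algorithm \ref{alg:certify} never increases the cost of its start ranking. So $\tau(r,\cV)$ decreases in every iteration of Algorithm \ref{alg:safe} but the last. There are $O(Nm^2)$ iterations with $O(m^2)$ calls of Algorithm \ref{alg:certify} each, for a total time of $2^{\poly(1/\eps)}\poly(N,m)$.

We claim that the returned ranking $r$ is $\eps$-safe for $\cV$. Consider a partition $\cV=\cH+\cB$ and a ranking $y$, where we may assume $G(y)>0$. In the last iteration no member of $\cV$ was better than $r$, so Lemma \ref{lem:template} provides a set $U$. The ranking $y_U$ was not better than $r$ either. By Lemma \ref{lem:near},
\[G(y)\le\tau(y_U,\cV)-\tau(y,\cV)\le\frac{2N}{\lambda}\cdot\frac{840\,Z(y,\cB)}{N}\le\eps Z(y,\cB).\]

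In the protocol, $N=n$ and $\eps=s/n$. The nodes communicate only to obtain the view, and they agree because they run the same deterministic algorithm on it. Let $\cH=\cP$ be the rankings of the correct nodes and $f\le t$ the number of Byzantine nodes. Then
\[\theta:=\frac{n-t}{n-2t}\ge\frac{n-f}{n-2f}\qquad\text{and}\qquad\eps\le\frac{2t}{n-t}=\frac{2(\theta-1)}{\theta}.\]
Lemma \ref{lem:ratio} gives the ratio $2\theta-1=\frac{n}{n-2t}=\frac k{k-2}$.

Finally, $r$ is an output of Step \ref{step:certify}. It is therefore $s$-certified for $\cV$ and $(t+s)$-certified for $\cP$. It also admits no improving single move, which implies Pareto-Validity for $n>mt$ by Lemma \ref{lem:pareto} in Appendix \ref{app:pareto}.
\end{proof}

The bound $t<n/3$ was needed only to obtain the view. With unforgeable signatures \cite{DS}, the same proof covers all $t<n/2$. Appendix \ref{app:async} shows that Algorithm \ref{alg:safe} also gives the best worst-case ratio in asynchronous systems when $n-t$ is even.

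\section{Discussion and Future Work}

An exact Kemeny median of the view offers two optimal guarantees: the ratio $k/(k-2)$ and $t$-Kemeny-Validity. We have seen that they differ in complexity. For every fixed integer $k\ge4$, the first can be reached in polynomial time, while the second is NP-hard and can be approached up to $\lceil\eps n\rceil$ ballots.

Our protocol is not practical, since the polynomial in the exponent has a high degree. The gap between $2^{\poly(k)}$ and the bound of Theorem \ref{thm:lowerRatio} remains open, as does the existence of a simple algorithm for $k$ close to $3$. For odd $n$ our upper bound holds, but the view cannot be tied and the optimal ratio may be smaller. Apart from the calls of Algorithm \ref{alg:certify}, our proof of the ratio uses only that $\tau$ counts disagreements on binary questions. It would be interesting to know which other aggregation problems of this form have certified algorithms with arbitrarily small perturbation.

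\begin{thebibliography}{99}\small
\bibitem{ACN} N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. \emph{J. ACM}, 55(5), 2008.
\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 45(5), 1998.
\bibitem{AFK} S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.}, 92, 2002.
\bibitem{BGT} Z. Barak, A. Gupta, and I. Talgam-Cohen. MAC advice for facility location mechanism design. arXiv:2403.12181, 2024.
\bibitem{BTT} J. Bartholdi, C. Tovey, and M. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Soc. Choice Welf.}, 6, 1989.
\bibitem{BKR} M. Ben-Or, B. Kelmer, and T. Rabin. Asynchronous secure computations with optimal resilience. In \emph{PODC}, 1994.
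\bibitem{BBD} T. Biedl, F. Brandenburg, and X. Deng. On the complexity of crossings in permutations. \emph{Discrete Math.}, 309, 2009.
\bibitem{BL} Y. Bilu and N. Linial. Are stable instances easy? \emph{Combin. Probab. Comput.}, 21(5), 2012.
\bibitem{DRA} A. Datar, A. Rajkumar, and J. Augustine. Byzantine spectral ranking. In \emph{NeurIPS}, 2022.
\bibitem{DG} P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. \emph{J. R. Stat. Soc. B}, 39(2), 1977.
\bibitem{DS} D. Dolev and H. R. Strong. Authenticated algorithms for Byzantine agreement. \emph{SIAM J. Comput.}, 12(4), 1983.
\bibitem{DKNS} C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the web. In \emph{WWW}, 2001.
\bibitem{FH} Z. Fitzsimmons and E. Hemaspaandra. Kemeny consensus complexity. In \emph{IJCAI}, 2021.
\bibitem{FLZ} J. Fox, L. M. Lov\'asz, and Y. Zhao. A fast new algorithm for weak graph regularity. \emph{Combin. Probab. Comput.}, 28, 2019. arXiv:1801.05037.
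\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{GM} J. Garay and Y. Moses. Fully polynomial Byzantine agreement for $n>3t$ processors in $t+1$ rounds. \emph{SIAM J. Comput.}, 27(1), 1998.
\bibitem{GCIC} M. Goibert, C. Calauz\`enes, E. Irurozki, and S. Cl\'emen\c{c}on. Robust consensus in ranking data analysis: Definitions, properties and computational issues. arXiv:2303.12878, 2023.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{Karp} R. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{KS} M. Karpinski and W. Schudy. Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. arXiv:1006.4396, 2010.
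\bibitem{Kemeny} J. Kemeny. Mathematics without numbers. \emph{Daedalus}, 88, 1959.
\bibitem{KMS} C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In \emph{STOC}, 2007.
\bibitem{LVCC} K. Le Caillec, A. Van Elst, I. Colin, and S. Cl\'emen\c{c}on. Decentralized ranking aggregation via gossip: Convergence and robustness. arXiv:2602.22847, 2026.
\bibitem{LM} A. Liu and A. Moitra. Robust voting rules from algorithmic robust statistics. arXiv:2112.06380, 2021.
\bibitem{Madarasi} P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.
\bibitem{MM} K. Makarychev and Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. In \emph{ITCS}, 2020.
\bibitem{MWW} D. Melnyk, Y. Wang, and R. Wattenhofer. Byzantine preferential voting. arXiv:1803.02720, 2018.
\bibitem{PSL} M. Pease, R. Shostak, and L. Lamport. Reaching agreement in the presence of faults. \emph{J. ACM}, 27(2), 1980.
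\bibitem{Peters} D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.
\bibitem{SW} D. Stolz and R. Wattenhofer. Byzantine agreement with median validity. In \emph{OPODIS}, 2015.
\bibitem{WMP} K. Wood, H. Mendes, and J. Pulaj. Distributed agreement in the Arrovian framework. In \emph{OPODIS}, 2024.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:dense}}\label{app:dense}

We follow the method of Frieze and Kannan \cite{FK} and use this result of Fox, Lov\'asz and Zhao \cite[Theorem 2.1]{FLZ}. Given $\eta\in(0,1)$ and $F\in[-1,1]^{L\times L}$, a deterministic algorithm finds in time $\eta^{-O(1)}L^2$ a matrix
\[F'=\sum_{i=1}^{p}\alpha_i\mathbf 1_{S_i}\mathbf 1_{S_i'}^{\top},\qquad p=O(\eta^{-16}),\quad|\alpha_i|\le1,\]
where $S_i,S_i'$ are index sets, such that $F-F'$ has spectral norm at most $\eta L$. In particular, $|\mathbf 1_X^\top(F-F')\mathbf 1_Y|\le\eta L^2$ for all index sets $X,Y$. We may assume $p\ge1$.

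For $a,b$ in the block, let $F_{ab}=\mu(a,b)/N$ if $a$ comes after $b$ in $r$, and $F_{ab}=0$ otherwise. Put $q=\lceil2/\delta\rceil$. An ordered partition $Y=(Y_1,\dots,Y_q)$ of the block, with empty parts allowed, defines a rearrangement: list the parts one after the other, each in the order of $r$. Its gain is $N\,v_F(Y)$, where
\[v_F(Y)=\sum_{j<j'}\mathbf 1_{Y_j}^\top F\,\mathbf 1_{Y_{j'}}.\]
Cut the best rearrangement into $q$ consecutive parts of size at most $\lceil L/q\rceil$, and call this partition $Y^*$. At most $L^2/(2q)$ pairs lie within parts, so $Y^*$ loses at most $\delta NL^2/4$ in gain.

Compute $F'$ for $\eta=\delta/(8q)$. Collecting the terms with the same $j$ shows that $|v_F(Y)-v_{F'}(Y)|\le q\eta L^2=\delta L^2/8$ for every $Y$. The value $v_{F'}(Y)$ depends only on the $2pq$ \emph{counts} $|S_i\cap Y_j|$ and $|S_i'\cap Y_j|$. Put $\rho=\delta/(4pq^2)$. If all counts of $Y$ are within $2\rho L$ of those of $Y^*$, then
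\[|v_{F'}(Y)-v_{F'}(Y^*)|\le p\binom q2\cdot4\rho L^2\le\delta L^2/2.\]
Such a $Y$ loses at most $(\frac14+\frac18+\frac18+\frac12)\,\delta NL^2=\delta NL^2$ in total. It remains to find one.

If $L\le4pq/\rho$, we simply try all $L!\le2^{\poly(1/\delta)}$ rearrangements. Otherwise, guess every count of $Y^*$, rounded down to a multiple of $\rho L$. There are $2^{\poly(1/\delta)}$ guesses. For each of them consider the linear program with variables $\xi_{aj}\ge0$ and equations $\sum_j\xi_{aj}=1$, in which every fractional count $\sum_{a\in S_i}\xi_{aj}$ or $\sum_{a\in S_i'}\xi_{aj}$ must lie between its guess and its guess plus $\rho L$. If the program is feasible, compute a vertex. It has at most $L+4pq$ positive variables, so at most $4pq$ candidates are split between parts. Assigning these to arbitrary parts changes every count by at most $4pq\le\rho L$. For the right guess the program is feasible, and the resulting counts are within $2\rho L$ of those of $Y^*$. We return the best rearrangement found over all guesses. \qed

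\section{Hardness for Four Rankings}\label{app:four}

Vertex Cover is NP-hard, and under ETH it cannot be solved in time subexponential in the number of vertices plus edges \cite{IPZ}. Karp's reduction \cite{Karp} has linear size, so the same holds for Feedback Arc Set in loopless digraphs. The reduction of \cite{DKNS,BBD} subdivides every arc, which preserves the optimum, and uses the old vertices and the arcs as candidates.

The first ranking lists the vertices, each followed by its outgoing arcs. The second lists the vertices in reverse order, each followed by its outgoing arcs in reverse order. The third and fourth are built in the same way, with each vertex preceded by its incoming arcs. Then $\mu=2$ on the arcs of the subdivided graph, and $\mu=0$ on all non-adjacent pairs. The backward arcs of a Kemeny median thus form a minimum feedback arc set, and $m$ is linear in the size of the original instance.

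\section{Pareto-Validity}\label{app:pareto}

\begin{lemma}\label{lem:pareto}
Let $n>mt$, and let $r$ admit no improving single move for a view $\cV$ of $n$ rankings. If at least $n-t$ members of $\cV$ have $a\succ b$, then so does $r$.
\end{lemma}
\begin{proof}
Suppose that $r$ has $b\succ a$, and let $I$ be the set of candidates between the two. Moving $a$ directly before $b$ gains $\mu(a,b)+\sum_{c\in I}\mu(a,c)$. Moving $b$ directly behind $a$ gains $\mu(a,b)+\sum_{c\in I}\mu(c,b)$. A ranking with $a\succ b$ cannot have both $b\succ c$ and $c\succ a$, so it contributes at least $0$ to $\mu(a,c)+\mu(c,b)$. Each of the at most $t$ other rankings contributes at least $-2$. The two gains therefore sum to at least $2(n-2t)-2t(m-2)=2(n-mt)>0$, a contradiction.
\end{proof}

The condition $n>mt$ is necessary, by the cyclic profile used in \cite{WMP}. If $n\le mt$, divide the nodes into $m$ groups of size at most $t$, and give group $i$ the cyclic shift of $c_1\succ\dots\succ c_m$ which ends with $c_i$. All other nodes have $c_i\succ c_{i+1}$, with indices modulo $m$. Since any one group could be Byzantine, the decision of a fault-free execution would have to contain the whole cycle.

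\section{Asynchronous Systems}\label{app:async}

For $t<n/3$, asynchronous nodes can use randomization to agree on a \emph{common subset} \cite{BKR}. This primitive gives all correct nodes the same view, with the rankings of $N\ge n-t$ distinct nodes, in which the entries of correct nodes are their true inputs. The ratio below is the known robustness $1+\frac{4\zeta}{1-2\zeta}$ of an exact median when a fraction $\zeta=t/(n-t)$ of the data is replaced \cite{BGT}. Again it can be reached without computing such a median.

\begin{theorem}
Let $1\le t<n/3$. One agreement on a common subset, followed by $2^{\poly(k)}\poly(n,m)$ deterministic local steps, gives the ratio $\frac{k+1}{k-3}$. If $n-t$ is even, no asynchronous protocol that terminates with probability $1$ guarantees agreement and a smaller ratio in all executions.
\end{theorem}
\begin{proof}
The nodes decide on $\textsc{Safe}(\cV,t/n)$, which is $(t/n)$-safe by the proof of Theorem \ref{thm:main}. Let $\cB$ be the $f\le t$ Byzantine entries of the view. Then
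\[\frac{|\cP|}{N-2f}\le\frac{n-f}{n-t-2f}\le\frac{n-t}{n-3t}=:\theta\qquad\text{and}\qquad\frac tn\le\frac{4t}{n-t}=\frac{2(\theta-1)}{\theta}.\]
Lemma \ref{lem:ratio} gives the ratio $2\theta-1=\frac{n+t}{n-3t}=\frac{k+1}{k-3}$.

For the lower bound, let $t$ nodes be silent, and split the others evenly between the two rankings used for Theorem \ref{thm:MWW}. In some finite execution these others all decide, say with $c_1\succ c_2$. The same execution is possible if $t$ supporters of $c_1$ are Byzantine and the silent nodes are slow correct supporters of $c_2$. The decision then costs at least $(n+t)/2$, while the optimum is $(n-3t)/2$.
\end{proof}

\end{document}
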